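# Stable Outlier Correction Beyond the ℓ₁ Breakdown Point of Nearly Square Gaussian Designs Would Break the Lasso Barrier

Claude

*Autonomous unpublished manuscript*

***Abstract*—The ℓ₁ estimator corrects $\boldsymbol m(A)$ arbitrary outliers on a design $A$, and iterative outlier removal can correct more when the outlier magnitudes are well separated. We ask whether an efficient estimator can gain a constant factor for all magnitudes. We study $m\times n$ Gaussian designs with $d=m-n=o(m)$ and $d/\log(m/d)\to\infty$. Here $\boldsymbol m(A)\sim d/(2\mathrm e\log(m/d))$, although $d/2$ outliers are identifiable. We prove that a polynomial-time, noise-stable estimator correcting a fixed factor more than $\boldsymbol m(A)$ outliers would solve ordinary Gaussian sparse regression below its conjectured computational threshold. It would approximately recover $k$-sparse binary signals in $\mathbb R^N$, under small noise, from $(2-\gamma)k\log(N/k)$ measurements. When $k$ is at most a small power of $m$, a similar conclusion holds without noise stability. For $d=m^{\theta+o(1)}$, $0<\theta<1$, we also prove an unconditional lower bound at the same threshold for polynomial estimators of degree up to a small power of $m$.**

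***Index Terms*—Average-case reduction, breakdown point, ℓ₁ estimator, low-degree polynomials, robust linear regression, sparse recovery.**

## I. Introduction

Robust linear regression seeks $x\in\mathbb R^n$ from

$$y=Ax+e+\eta, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ is known, $e$ is a sparse vector of outliers, and $\eta$ is small inlier noise. The ℓ₁ estimator minimizes $\|y-Ax\|_1$. Its worst-case behavior is governed by

$$c_q(A)=\min_{|\boldsymbol S|=q}\ \min_{g\ne0}\frac{\|(Ag)_{\boldsymbol S^c}\|_1}{\|Ag\|_1},\qquad \boldsymbol m(A)=\max\{q:c_q(A)>1/2\}.$$

Without noise, it corrects every pattern of $q$ outliers if and only if $q\le\boldsymbol m(A)$ [2].

Liu, Cosman and Rao [1] proposed AROSI, which alternates ℓ₁ fitting with the removal of large residuals. They showed that it handles up to $\lfloor1.5\,\boldsymbol m(A)\rfloor$ outliers, provided that the largest outliers are much larger than the smallest. This raises a basic question. Can any efficient estimator gain such a factor when positions and magnitudes are both arbitrary?

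We study this question for nearly square Gaussian designs. Let

$$d=m-n,\qquad k_*=\frac{d}{2\mathrm e\log(m/d)}. \tag{2}$$

Donoho and Tanner [3] showed that ℓ₁ minimization corrects $(1-o(1))k_*$ outliers when $d/m$ is small. Equivalently, about $2\mathrm e\,k\log(m/k)$ Gaussian measurements recover *all* $k$-sparse vectors. About $2k\log(m/k)$ measurements recover one vector fixed in advance.

The constant 2 is conjectured to be a computational threshold, which we call the *Lasso barrier*. Gamarnik and Zadik [4] gave geometric evidence for hardness at this order. Bandeira et al. [5] proved low-degree lower bounds whose constant tends to 2 for very sparse signals. These results concern signals chosen independently of the matrix. Applied to (1), they leave room for an efficient estimator that corrects nearly $\mathrm e\cdot\boldsymbol m(A)$ outliers. We close this gap: exceeding $\boldsymbol m(A)$ by any fixed factor, with stability under noise, already breaks the Lasso barrier.

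Other hardness results concern different settings. The reductions in [6]–[9] construct worst-case instances. For Gaussian designs with $m\gg n$, the ℓ₁ threshold is about $0.239m$ [10], [11], and [12] proves computational barriers for the estimation error under dense noise. We know of no earlier computational lower bound with the constant $2\mathrm e$.

Our proofs build on several existing ideas. Hiding a vector through a negative covariance spike is used in [13]–[15]. Conditional second-moment arguments for spiked Wishart matrices appear in [16]. Rejection sampling is a standard device in average-case reductions [17], and the cumulant method for low-degree estimation is due to Schramm and Wein [18]. The new step is a transformation that turns an ordinary sparse regression instance at the constant 2 into an adversarial instance at the constant $2\mathrm e$, while keeping the design close to Gaussian in total variation.

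Section II gives the construction. Section III states the results, and Section IV discusses their scope. The proofs are in the appendices.

*Notation:* Bold capitals denote index sets, and $\mathrm e$ is Euler's number. The standard normal density and distribution function are $\varphi$ and $\Phi$. A Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries. TV denotes total variation distance, and "w.h.p." means with probability $1-o(1)$. Throughout, we consider sequences with

$$d=o(m),\qquad k_*\to\infty,\qquad k=(\alpha+o(1))k_*, \tag{3}$$

where $\alpha>0$ is fixed. With $L=\log(m/k)$ and $c=2\mathrm e/\alpha$, this gives $L\to\infty$ and $d=(c+o(1))kL$. Algorithms use real arithmetic, draw Gaussian samples, and evaluate elementary functions, $\Phi$ and $\Phi^{-1}$ at unit cost.

## II. Hiding Outliers in a Gaussian Design

*Definition 1:* An estimator receives $A$, $y$ and a bound $\varepsilon\ge\|\eta\|_2$. It *stably corrects $k$ outliers* if there is a constant $C$ such that, w.h.p. over Gaussian $A$,

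$$\|A(\hat x-x)\|_1\le C\sqrt m\,\varepsilon \tag{4}$$

for all $x,\eta,\varepsilon$ and all $e$ with $\|e\|_0\le k$. It *exactly corrects $k$ outliers* if this holds for $\varepsilon=0$. A randomized estimator may fail with probability $o(1)$ on each input.

The bound (4) is the one satisfied by the ℓ₁ estimator, with $C=1/(c_k(A)-1/2)$ [1, Lemma 3].

It is convenient to work with a matrix $F\in\mathbb R^{d\times m}$ whose kernel is the column space of $A$. Given a full-rank $F$ and $b\in\mathbb R^d$, set

$$A=QR,\qquad y=F^\dagger b. \tag{5}$$

Here $Q$ is a uniformly random orthonormal basis of $\ker F$, and $R$ is the triangular QR factor of an independent $m\times n$ Gaussian matrix. If $F$ is Gaussian, so is $A$. For any $e$, model (1) holds with $\eta=F^\dagger(b-Fe)$ and some $x$. A Gaussian $F$ has $\sigma_{\min}(F)\ge\sqrt m/2$ w.h.p., in which case

$$\|\eta\|_2\le 2\|b-Fe\|_2/\sqrt m. \tag{6}$$

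*Definition 2 (planted matrix):* Let $f\in\mathbb R^m$ be a random unit vector with $k$ nonzero entries. Their magnitudes are uniformly $(1+o(1))/\sqrt k$, and their signs are independent and uniform. The support is either uniform or has one uniform index in each of $k$ disjoint blocks of size $\lfloor m/k\rfloor$. Given $f$, $r>0$ and $a\in[0,1]$, draw independently:

- a vector $z\sim\mathcal N(rf,I_m)$;
- a matrix $G$ with $d-1$ independent $\mathcal N(0,I_m-aff^T)$ rows;
- a uniformly random $d\times d$ orthogonal matrix $U$, with first column $u$.

Set

$$F=U\begin{bmatrix}z^T\\G\end{bmatrix}.$$

If $a\to1$ and $r^2/d\to\rho<1$, then $Ff$ is nearly parallel to $u$ and is unusually short. For a fixed vector, such a short image has probability $\exp(-dH(\rho)+o(d))$, where

$$H(\rho)=\tfrac12(\rho-1-\log\rho).$$

There are $\exp((1+o(1))kL)$ supports, which suggests that the planting is invisible when $cH(\rho)<1$. The planted columns have correlation about $\sqrt{c\rho L}$ with $u$. Far more than $k$ other columns have a larger correlation when $c\rho<2$.

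For $c>2$,

$$cH(2/c)=1+\frac c2\Big(\log\frac c2-1\Big),$$

which is less than 1 exactly when $c<2\mathrm e$. For $c\le2$, we may take $\rho$ close to 1. Hence for every $\alpha>1$ we can fix $\rho\in(0,1)$ such that

$$cH(\rho)<1,\qquad \omega:=c\rho/2<1. \tag{7}$$

We put $\mu=\sqrt{\rho d/k}$, so that $\mu^2=(2\omega+o(1))L$.

*The reduction:* Fix $\gamma\in(0,1)$ with $3\gamma+6\sqrt{2\gamma}<1-\omega$, and let

$$L_0=\frac{d}{(2-\gamma)k},\qquad N=\lceil k\exp(L_0)\rceil. \tag{8}$$

Then $d=(2-\gamma+o(1))k\log(N/k)$. Also $L_0\le6L$ for large $m$, so $N$ is polynomial in $m$. The input is a sparse regression instance

$$w=X\beta+\sigma g, \tag{9}$$

where $X\in\mathbb R^{d\times N}$ and $g\in\mathbb R^d$ are independent and Gaussian, and $\beta$ is fixed and $k$-sparse. Define

$$\mu_0=\sqrt{\frac d{k+\sigma^2}},\qquad h=\sqrt{\gamma L_0},\qquad \lambda=\Phi(-h),\qquad \hat k=\lfloor(1-\lambda)k\rfloor,$$

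$$T(\xi)=\Phi^{-1}\Big(\frac{\Phi(\xi)-\lambda}{1-\lambda}\Big)\quad(\xi>-h),\qquad \Lambda=\exp\Big((\mu_0-\mu)h+\frac{\mu^2-\mu_0^2}2\Big),$$

$$q(t)=(1-\lambda)\,\varphi(t-\mu)\exp\big(-\mu_0T^{-1}(t-\mu)-\mu_0^2/2\big).$$

Table I gives the procedure. It discards most columns and weakens the correlation of the survivors with the response. It then conceals the survivors among fresh columns.

**TABLE I. Reduction from Sparse Regression to Outlier Correction**

| Step | Operation |
|---|---|
| 1 | Rotate $\mathbb R^d$ so that $w$ points along the first axis. Let $z_0^T$ be the first row of the rotated $X$. |
| 2 | Keep the columns with $z_{0,i}>\mu_0-h$, and let $P$ be their number. Replace the first entry of each by $\mu+T(z_{0,i}-\mu_0)$. |
| 3 | Draw $m-\hat k$ fresh Gaussian columns. Mark each independently with probability $q(t)/(2\Lambda\varphi(t))$, where $t$ is its first entry. Delete $P-\hat k$ marked columns at random, and append the $P$ kept columns. Abort if this is impossible. |
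| 4 | Randomly permute the columns, give them independent random signs, and multiply on the left by a uniformly random orthogonal $U$. Call the result $F$. |
| 5 | Set $b=\mu(1-\lambda)k\,u$, where $u$ is the first column of $U$. Form $(A,y)$ by (5). |
| 6 | Run the estimator, with $\varepsilon$ as in Appendix C. Return the kept columns whose residuals in $y-A\hat x$ exceed $1/2$ in magnitude. |

## III. Theoretical Analysis

### A. The Planting Is Statistically Invisible

*Theorem 1:* Assume (3). If $a\to1$, $r^2/d\to\rho\in(0,1)$ and $cH(\rho)<1$, then the matrix $F$ of Definition 2 is within TV distance $o(1)$ of a Gaussian matrix.

The proof is in Appendix A. Thus an adversary who is handed a Gaussian design can produce the planted instance, up to TV distance $o(1)$, without altering the design.

### B. The ℓ₁ Breakdown Point

*Theorem 2:* Assume (3), and let $A$ be Gaussian.

a) If $\alpha<1$, then w.h.p. $c_k(A)-1/2$ exceeds a positive constant. Hence the ℓ₁ estimator stably corrects $k$ outliers.

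b) If $\alpha>1$, then w.h.p. $\boldsymbol m(A)<k$.

In particular, $\boldsymbol m(A)/k_*\to1$ in probability.

The constant in part a) is due to Donoho and Tanner [3]. Appendix B proves both parts in the form needed here.

### C. Going Beyond the Breakdown Point

The following is our main result.

*Theorem 3:* Assume (3) with $\alpha>1$, and let $\gamma=\gamma(\alpha)>0$ and $N$ be as in (8).

a) Suppose that a polynomial-time estimator stably corrects $k$ outliers, and let $\sigma^2=o(k/L)$. Then, for every $\beta\in\{0,1\}^N$ with $k$ ones, Table I w.h.p. recovers the support of $\beta$ from (9) with $o(k)$ errors.

b) Suppose that $k\le m^{c\gamma/10}$ and that a polynomial-time estimator exactly corrects $k$ outliers. Let $\sigma=0$. Then, for every $\beta$ with $k$ nonzero entries, all in $[1,1+1/N]$, Table I w.h.p. recovers the support of $\beta$ exactly.

In both cases the algorithm runs in polynomial time and uses $(2-\gamma+o(1))k\log(N/k)$ measurements.

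The proof is in Appendix C. Part b) allows arbitrary real values in an interval because noiseless discrete signals are vulnerable to lattice methods [19].

To draw a hardness conclusion, we state the Lasso barrier in the following form.

*Hypothesis 1 (cf. [4], [5]):* Fix $\gamma,\theta'\in(0,1)$, and let $k=N^{\theta'+o(1)}$ and $\sigma=1$. No polynomial-time algorithm recovers the support of a uniformly random $k$-sparse binary vector, w.h.p. and with $o(k)$ errors, from $(2-\gamma+o(1))k\log(N/k)$ measurements (9).

*Corollary 1:* Assume Hypothesis 1, and let $d=m^{\theta+o(1)}$ with $0<\theta<1$. Stable correction of $(\alpha+o(1))k_*$ outliers in polynomial time is possible for $\alpha<1$ and impossible for $\alpha>1$. Thus the ℓ₁ estimator is optimal up to a factor $1+o(1)$.

*Proof:* By (8), $k=N^{\theta'+o(1)}$ for some $\theta'\in(0,1)$. Moreover $k/L\to\infty$, so $\sigma=1$ is allowed. Apply Theorems 2 and 3a). ∎

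*Remark 1:* The obstruction is computational. For a fixed set $\boldsymbol T$ of $2k$ columns and large $m$,

$$\Pr\big(\sigma_{\min}(F_{\boldsymbol T})\le\tau\sqrt d\big)\le(4\tau)^{d-2k}\qquad(0<\tau<1/4)$$

by [20, Lemma 4.1]. For a small constant $\tau$, a union bound covers all $\exp(2kL+O(k))$ such sets. Also $\|F\|\le2\sqrt m$ w.h.p. Two $k$-sparse outlier vectors that both fit (1) with noise at most $\varepsilon$ therefore differ by $O(\sqrt{km/d}\,\varepsilon)$ in ℓ₁ norm. Hence exhaustive search satisfies (4) for every fixed $\alpha$.

*Remark 2:* Theorem 3a) also applies to compressed sensing. Steps 5 and 6 may pass $(F,b)$ directly to a decoder that guarantees $\|\hat e-e\|_2\le C\|b-Fe\|_2/\sqrt d$ for all $k$-sparse $e$, and threshold its output. By (15) below, the conclusion is unchanged. Under Hypothesis 1, such a decoder needs $(2\mathrm e-o(1))k\log(m/k)$ Gaussian measurements to run in polynomial time when $k=m^{\theta+o(1)}$.

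### D. An Unconditional Lower Bound

The next result does not use Hypothesis 1. It permits arbitrary processing of the correlations $F^Tb$, including thresholding and sorting.

*Theorem 4:* Assume (3) with $\alpha>1$ and $d=m^{\theta+o(1)}$, $0<\theta<1$. There is a $\delta>0$ with the following property. In Definition 2, use the block support and take

$$f=s/\sqrt k,\qquad s\in\{0,\pm1\}^m,\qquad r=\mu\sqrt k,\qquad a=1-m^{-\delta}.$$

Put $b=\mu k u$.

a) Any estimator that stably corrects $k$ outliers yields an estimate of $s$ from $(F,b)$ with ℓ₁ error $o(k)$ w.h.p.

b) Suppose each coordinate of $\hat s$ is a polynomial of degree at most $m^\delta$ in $F$, whose coefficients are arbitrary measurable functions of $(b,F^Tb)$. Then

$$\mathbb E\|\hat s-s\|_2^2\ge(1-o(1))k.$$

The proof is in Appendix D. The zero estimate has squared error $k$, so these estimators make asymptotically no progress.

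## IV. Conclusion

For nearly square Gaussian designs, stable correction of a fixed factor more than $\boldsymbol m(A)$ outliers is at least as hard as breaking the Lasso barrier. Under Hypothesis 1, and in the range of Corollary 1, an efficient method can obtain a stable gain like that of [1] only by restricting the outliers.

These results do not address Gaussian designs with $n/m$ bounded away from 1. The lower bound for general algorithms is conditional, while the unconditional bound covers the polynomial estimators of Theorem 4. Without noise stability, the reduction is proved only when $k$ is at most a small power of $m$.

## Appendices

### A. Proof of Theorem 1

Given $f$, we can write $F=Yf^T+Z(I-ff^T)$. Here $Z$ is Gaussian, and $Y$ is spherically symmetric and independent of $(Z,f)$, with

$$\|Y\|_2^2=(r+g)^2+(1-a)\chi^2_{d-1}$$

for an independent standard normal $g$.

Choose $\zeta\to0$ so slowly that w.h.p. $r+g\ge r/2$ and $|\|Y\|_2^2/d-\rho|\le\zeta$. Condition on this event, which costs $o(1)$ in TV. On the event, the derivative of $\|Y\|_2$ with respect to $g$ is bounded below by a positive constant. Hence $\|Y\|_2$ has bounded density.

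Let $\psi$ be the density of $Y$ relative to $\mathcal N(0,I_d)$. Stirling's formula for the $\chi_d$ density gives

$$\psi(v)\le\exp(dH(\rho)+o(d))\,\mathbf 1\{\|v\|_2^2\le(\rho+\zeta)d\}. \tag{10}$$

The likelihood ratio of $F$ is $\mathbb E_f\psi(Ff)$. Its second moment under the Gaussian law is $\mathbb EK(\langle f,f'\rangle)$, where $f'$ is an independent copy of $f$ and

$$K(t)=\mathbb E\,\psi(V)\psi(V')$$

for $t$-correlated standard Gaussian vectors $V,V'$. It suffices to bound this second moment by $1+o(1)$.

*a) Small correlations.* Let $Y'$ be an independent copy of $Y$. The formula for the joint Gaussian density gives

$$K(t)=(1-t^2)^{-d/2}\,\mathbb E\exp\frac{2t\langle Y,Y'\rangle-t^2\|Y\|_2^2-t^2\|Y'\|_2^2}{2(1-t^2)}.$$

A coordinate $v_1$ of a uniform unit vector satisfies $\mathbb E\exp(pv_1)\le\exp(p^2/(2d))$. Since $\|Y\|_2^2,\|Y'\|_2^2\le d$,

$$K(t)\le(1-t^2)^{-d/2}\exp\frac{dt^2}{2(1-t^2)^2}\le\exp(2dt^2),\qquad |t|\le\tfrac12. \tag{11}$$

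*b) Large correlations.* Suppose $|t|\le\tau\le1$. Put $p_0=1/\rho-1$ and $p=p_0(1-\tau/2)$. By Markov's inequality,

$$\Pr\big(\|V\|_2^2,\|V'\|_2^2\le(\rho+\zeta)d\big)\le\exp(p(\rho+\zeta)d)\,\big((1+p)^2-p^2t^2\big)^{-d/2}.$$

Using $(1-\tau/2)(1+\tau)\ge1$ and then Taylor's theorem, we obtain

$$(1+p)^2-p^2t^2\ge1+(2-\tau)p_0+\tfrac12(2-\tau)(1-\tau)p_0^2\ge(1+p_0)^{2-\tau}.$$

The probability is therefore at most $\exp(-(2-\tau)dH(\rho)+o(d))$. By (10),

$$K(t)\le\exp(\tau dH(\rho)+o(d)). \tag{12}$$

*c) Summation.* Let $j$ be the number of common support indices of $f$ and $f'$. For either support law,

$$\Pr(j)\le\binom kj\Big(\frac{2k}m\Big)^j\le\Big(\frac{2\mathrm ek}j\Big)^j\exp(-jL).$$

Given the supports and magnitudes, $t=\langle f,f'\rangle$ is a sum of $j$ independently signed terms of size $(1+o(1))/k$. We distinguish three ranges.

- If $j\le k\exp(-L/2)$, then (11) and the sub-Gaussian bound for random signs show that the conditional mean of $K(t)$ is at most $(1-5dj/k^2)^{-1/2}=1+o(1)$.
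- If $k\exp(-L/2)<j\le k/50$, then $\Pr(j)\le\exp(-j(L/2-2))$. Also $K(t)\le\exp(jL/4)$ by (11) when $c<2\mathrm e$. These terms sum to $o(1)$.
- If $j>k/50$, then $\Pr(j)\le\exp(-j(L-O(1)))$. By (12), $K(t)\le\exp((cH(\rho)+o(1))jL)$. These terms sum to $o(1)$ because $cH(\rho)<1$.

For $c\ge2\mathrm e$, the same argument applies with $k/(10c)$ in place of $k/50$. ∎

### B. Proof of Theorem 2

a) We use two published facts about a closed convex cone $\mathcal C\subset\mathbb R^m$ that is not a subspace. Let $V_{\mathcal C}$ be its intrinsic-volume random variable. Its mean is $\delta_{\mathcal C}=\mathbb E\operatorname{dist}^2(g,\mathcal C^\circ)$, where $g$ is standard Gaussian and $\mathcal C^\circ$ is the polar cone.

- A uniformly random subspace of codimension $d$ meets $\mathcal C$ nontrivially with probability at most $2\Pr(V_{\mathcal C}\ge d)$, by the Crofton formula [21].
- For $p>0$, $\mathbb E\exp(pV_{\mathcal C})\le\exp((\exp(2p)-1)\delta_{\mathcal C}/2)$ [22].

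Fix $\vartheta\in(0,1)$. For a sign vector $s$ with support $\boldsymbol S$ of size $k$, let

$$\mathcal C_s=\{v:\langle s,v\rangle\ge\vartheta\|v_{\boldsymbol S^c}\|_1\}.$$

Its polar contains $-ts+v$ whenever $t\ge0$, $v_{\boldsymbol S}=0$ and $\|v\|_\infty\le\vartheta t$. Taking $t=\sqrt{2L}/\vartheta$ gives

$$\delta_{\mathcal C_s}\le k(1+t^2)+m\exp(-\vartheta^2t^2/2)=2k+2kL/\vartheta^2.$$

Apply the two facts with $p=1/2$ and take a union bound over $s$. The column space of $A$ meets some $\mathcal C_s$ nontrivially with probability at most

$$\exp\Big(kL\Big[1-\frac c2+\frac{\mathrm e-1}{\vartheta^2}+o(1)\Big]\Big).$$

Since $c>2\mathrm e$, this tends to zero for $\vartheta$ close to 1. Hence $c_k(A)\ge1/(1+\vartheta)$ w.h.p.

b) By Theorem 1, we may use the planted matrix with $f=s/\sqrt k$, $r=\mu\sqrt k$ and $a=1$. Then $Fs=\langle z,s\rangle u$, and w.h.p. $0<\langle z,s\rangle<(\mu+1)k$.

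W.h.p., $k\exp((1-\omega+o(1))L)\ge3d$ indices outside the support have $z_j\ge\mu+1$. Their columns in $G$ are independent Gaussian vectors. By Wendel's theorem [23], the convex hull of $3d$ such vectors in $\mathbb R^{d-1}$ contains zero w.h.p.

Thus a probability vector $v$ on these indices satisfies $Fv=tu$ for some $t\ge\mu+1$. The vector $s-\langle z,s\rangle v/t$ lies in $\ker F$. More than half of its ℓ₁ norm is on the support of $s$, so $c_k(A)<1/2$. ∎

### C. Proof of Theorem 3

*a) An idealized input.* Put $\bar\beta=\beta/\|\beta\|_2$ and $a_0=\|\beta\|_2^2/(\|\beta\|_2^2+\sigma^2)$. By Gaussian conditioning on $w$, the last $d-1$ rows after Step 1 are independent $\mathcal N(0,I-a_0\bar\beta\bar\beta^T)$ vectors, independent of $z_0$.

The component of $z_0$ orthogonal to $\bar\beta$ is standard Gaussian. Its component along $\bar\beta$ is independent of that component and has the law of $\sqrt{a_0}\,\chi_d+\sqrt{1-a_0}\,g_1$, with $g_1$ an independent standard normal variable.

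By Stirling's formula and Scheffé's lemma, $\chi_d-\sqrt d$ tends to $\mathcal N(0,1/2)$ in TV. The density of $\mathcal N(0,1-a_0/2)$ is at most $\sqrt2\,\varphi$. Therefore any event of probability $o(1)$ under the law $z_0\sim\mathcal N(\sqrt{a_0d}\,\bar\beta,I)$ also has probability $o(1)$ under the true law.

Let $\boldsymbol S_0$ be the support of $\beta$. The mean $\sqrt{a_0d}\,\bar\beta$ equals $\mu_0\mathbf 1_{\boldsymbol S_0}$ in Theorem 3a). In Theorem 3b), it differs from this vector by $O(\sqrt d/N)=o(1)$ in norm. It is thus enough to prove success w.h.p. when

$$z_0\sim\mathcal N(\mu_0\mathbf 1_{\boldsymbol S_0},I). \tag{13}$$

*b) The kept columns.* Under (13), each support column is kept independently with probability $1-\lambda$, where $\lambda\le\exp(-\gamma L_0/2)$. Given that it is kept, its new first entry is exactly $\mathcal N(\mu,1)$. Let $k'$ be the number of kept support columns.

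Each other column is kept with probability $\pi_0=\Phi(h-\mu_0)$. A change of variables shows that its new first entry then has density $q/\pi_0$. Since $\mu_0^2=(2-\gamma+o(1))L_0$,

$$N\pi_0\ge k\exp((\gamma/2+o(1))L_0)\gg k.$$

We have $T(\xi)\le\xi$, and $\mu\le\mu_0$ for large $m$. Hence, for $t=\mu+T(\xi)$,

$$\frac{q(t)}{\varphi(t)}\le\exp\Big(\mu T(\xi)-\mu_0\xi+\frac{\mu^2-\mu_0^2}2\Big)\le\Lambda.$$

So the marking probabilities in Step 3 are valid. A fresh column is marked with probability $\pi_1=\pi_0/(2\Lambda)\le1/2$. Given that it is marked, it has the same law as a kept nonsupport column.

By the choice of $\gamma$,

$$\log(N\Lambda/k)\le(\gamma/2+\sqrt{2\gamma})L_0+(\omega+o(1))L\le(1-\Omega(1))L.$$

Thus $N\Lambda=o(m)$, and

$$m\pi_1\gg N\pi_0\gg k. \tag{14}$$

*c) The law of $F$.* The number of marked columns is $J\sim\operatorname{Bin}(m-\hat k,\pi_1)$. By (14) and Chebyshev's inequality, Step 3 aborts with probability $o(1)$.

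Condition on which support columns are kept, and put $\Delta=\hat k-k'$. After Step 3 there are $m-k'$ nonsupport columns. Of these, $J+\Delta$ have the marked law and the rest have the unmarked law, independently given their types. If that count had the law $\operatorname{Bin}(m-k',\pi_1)$, the shuffled columns would be exactly independent Gaussian vectors.

By unimodality, a binomial law and its shift by one are at TV distance at most its largest point mass. The same bound applies to adding one trial. Hence the two count laws are at TV distance $O(|\Delta|/\sqrt{m\pi_1})$. This tends to zero in probability by (14), since $\Delta=O_P(\sqrt k)$.

Let $s$ record the signs and positions of the kept support columns after Step 4.

In Theorem 3a), up to TV distance $o(1)$, we have obtained Definition 2 with sparsity $k'$ and

$$f=s/\sqrt{k'},\qquad r=\mu\sqrt{k'},\qquad a=k'/(k+\sigma^2).$$

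In Theorem 3b), $L_0\ge cL/2$ for large $m$, so $k\le m^{c\gamma/10}$ gives $k\lambda\to0$. Hence $k'=k$ w.h.p. Take $f$ to be the signed and permuted copy of $\bar\beta$, and take $a=1$. The first row before rotation has mean $\mu s$, and $\|\mu s-\mu\sqrt k f\|_2=O(\sqrt d/N)=o(1)$. We again obtain Definition 2 up to TV distance $o(1)$.

In both cases $k'/k\to1$ and $a\to1$ in probability. By Theorem 1, $F$ and $A$ are within TV distance $o(1)$ of Gaussian matrices. The guarantee of Definition 1 therefore holds w.h.p. for this $A$. It applies to our $y$ because it is uniform over the outliers and the noise.

*d) Recovery in Theorem 3a).* We have

$$U^T(b-Fs)=\begin{bmatrix}\mu((1-\lambda)k-k')-\langle z-\mu s,s\rangle\\-Gs\end{bmatrix},\qquad Gs\sim\mathcal N(0,k'(1-a)I).$$

Since $1-a=O_P(\lambda+\sigma^2/k)$,

$$\|b-Fs\|_2=O_P(\zeta^2k),\qquad \zeta:=\big(k^{-1}+L\lambda+L\sigma^2/k\big)^{1/4}\to0. \tag{15}$$

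Call the estimator with $\varepsilon=\zeta k/\sqrt m$. By (6), w.h.p. model (1) holds with $e=s$ and $\|\eta\|_2\le\varepsilon$. Then (4) gives

$$\|y-A\hat x-s\|_1\le(C+1)\zeta k=o(k).$$

Thresholding at $1/2$ makes $o(k)$ errors. Step 2 lost only $k-k'=o(k)$ support columns w.h.p., which proves the claim.

*e) Recovery in Theorem 3b).* Here $Ff=\langle z,f\rangle u$. Thus $b=Fe$ exactly, with

$$e=\frac{\mu(1-\lambda)k}{\langle z,f\rangle}\,f.$$

W.h.p., every nonzero entry of $e$ has magnitude $1+o(1)$. Call the estimator with $\varepsilon=0$. Its residual is $e$ w.h.p., so Step 6 returns $\boldsymbol S_0$. ∎

### D. Proof of Theorem 4

For any fixed $\delta>0$, we have $\|b-Fs\|_2^2=O_P(k+kdm^{-\delta})=o_P(k^2)$. Part a) follows from Theorem 1, (4) and (6), as in Appendix C.

For part b), reveal $(U,z)$ to the estimator. These determine $b$ and $F^Tb$, and $F$ is then an affine function of $G$. It suffices to treat polynomials in $G$ of degree at most $D=\lfloor m^\delta\rfloor$, conditionally on $z$.

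*a) Information in $z$.* Given $z$, the blocks of $s$ are independent. Within a block, $p_j=\Pr(s_j\ne0\mid z)$ is proportional to $\cosh(\mu z_j)$. Put $Q=\sum_jp_j^2$.

By Bayes' rule, the expected contribution of one block to $Q$ is $\mathbb Ep_{j^*}$, where $j^*$ is its true support index. Let $t=\sqrt{(1+\omega)L}$. Then $\Pr(|z_{j^*}|>t)=\exp(-\Omega(L))$.

If $|z_{j^*}|\le t$, then $p_{j^*}\le1/(1+B)$, where $B$ counts the other indices in the block with $|z_j|>t$. This binomial variable satisfies

$$\mathbb E\frac1{1+B}\le\frac1{2\lfloor m/k\rfloor\Phi(-t)}=\exp(-\Omega(L)).$$

Hence $\mathbb EQ\le km^{-\delta_1}$ for some $\delta_1\in(0,\theta)$ and all large $m$. By Markov's inequality, w.h.p.

$$Q\le\bar Q:=km^{-\delta_1/2}.$$

Set $\delta=\delta_1/30$. Fix such a $z$ and an index $i$ in one of the blocks. The expectations below are conditional on $z$.

*b) A cumulant bound.* We adapt the method of [18] to a negative spike. Let $W=\sqrt{-a/k}\,gs^T$, with $g\sim\mathcal N(0,I_{d-1})$ independent of $s$. This imaginary matrix is only a device for computing moments. Given $s$,

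$$\mathbb E[\exp\langle\Theta,G\rangle\mid s]=\exp(\|\Theta\|_F^2/2)\,\mathbb E[\exp\langle\Theta,W\rangle\mid s].$$

Consequently, as power series at zero,

$$\frac{\mathbb E[s_i\exp\langle\Theta,G\rangle]}{\mathbb E\exp\langle\Theta,G\rangle}=\sum_\nu\kappa_\nu\frac{\Theta^\nu}{\nu!}.$$

Here $\kappa_\nu$ is the joint cumulant of $s_i$ and the entries of $W$ listed by the multi-index $\nu$. Comparing coefficients shows that every polynomial $\mathcal P$ of degree at most $D$ satisfies

$$\mathbb E[s_i\mathcal P(G)]=\sum_{|\nu|\le D}\frac{\kappa_\nu}{\nu!}\,\mathbb E\,\partial^\nu\mathcal P(G).$$

The row covariance of $G$ is at least $(1-a)I$. So we can write $G=G'+\sqrt{1-a}\,Z$, with $Z$ Gaussian and independent of $(s,G')$. Gaussian integration by parts and Bessel's inequality for the Hermite polynomials of $Z$ give

$$\sum_\nu\frac{(1-a)^{|\nu|}}{\nu!}\big(\mathbb E\,\partial^\nu\mathcal P\big)^2\le\mathbb E\mathcal P^2.$$

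By the Cauchy–Schwarz inequality,

$$\big(\mathbb E[s_i\mathcal P]\big)^2\le\mathbb E\mathcal P^2\sum_{|\nu|\le D}\frac{\kappa_\nu^2}{(1-a)^{|\nu|}}. \tag{16}$$

*c) Counting cumulants.* Suppose $|\nu|=\ell\ge1$ and $\kappa_\nu\ne0$. Let $\nu$ involve $v_1$ rows, and $v_2$ blocks other than the block of $i$.

By sign symmetry of each coordinate of $g$, every row occurs an even number of times. Thus $\ell\ge2$ and $v_1\le\ell/2$.

Form the bipartite multigraph on these rows and blocks, including the block of $i$, with one edge for each entry listed by $\nu$. A joint cumulant vanishes if its arguments split into two independent groups. Hence this graph is connected, and $v_1+v_2\le\ell$.

Let $\boldsymbol J$ consist of $i$ and the columns used by $\nu$. In the moment–cumulant formula, the coefficients have total absolute value at most $(\ell+1)^\ell$. Each product of moments is bounded in absolute value by $(\ell/k)^{\ell/2}\prod_{j\in\boldsymbol J}p_j$. This follows because different blocks are independent, while two different coordinates in one block cannot both be nonzero. Therefore

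$$\kappa_\nu^2\le(\ell+1)^{3\ell}k^{-\ell}\prod_{j\in\boldsymbol J}p_j^2.$$

For a block $\boldsymbol B$, put $Q_{\boldsymbol B}=\sum_{j\in\boldsymbol B}p_j^2\le1$. The sum of $\prod p_j^2$ over its nonempty subsets is at most $\exp(Q_{\boldsymbol B})-1\le2Q_{\boldsymbol B}$. For the block of $i$, the sum over subsets containing $i$ is at most $3p_i^2$. Thus the sum over all $\boldsymbol J$ with $v_2$ additional blocks is at most $3p_i^2(2\bar Q)^{v_2}$.

There are at most $d^{v_1}$ row sets. Given the rows and columns, there are at most $(\ell+1)^{2\ell}$ multi-indices. Since $1\le2\bar Q\le d$, the constraints on $v_1$ and $v_2$ imply

$$d^{v_1}(2\bar Q)^{v_2}\le(2d\bar Q)^{\ell/2}.$$

There are at most $(\ell+1)^\ell$ pairs $(v_1,v_2)$. Hence the terms of order $\ell$ in the sum in (16) total at most

$$3p_i^2\left(\frac{(D+1)^6\sqrt{2d\bar Q}}{(1-a)k}\right)^\ell=3p_i^2\Big(O\big(\sqrt L\,m^{7\delta-\delta_1/4}\big)\Big)^\ell.$$

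The base tends to zero, and $\kappa_0^2\le p_i^2$. The whole sum in (16) is therefore at most $2p_i^2$ for large $m$.

*d) The estimation error.* It follows that

$$\mathbb E(\mathcal P-s_i)^2\ge\mathbb E\mathcal P^2-2\sqrt{2p_i^2\,\mathbb E\mathcal P^2}+p_i\ge p_i-2p_i^2.$$

Summing over $i$ gives conditional squared error at least $k-2\bar Q$. This holds for a set of $z$ of probability $1-o(1)$, which proves part b). ∎
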